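# Source–Channel Separation for Strictly Causal Coordination over Markov Channels: An Exact Criterion and a Link to Broadcasting

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider empirical coordination of an i.i.d. source over a finite Markov channel, with a strictly causal encoder and no feedback. Every i.i.d. input is assumed to make the channel unichain and aperiodic. The inner bound of Zhao, Le Treust and Oechtering separates source coding from channel coding, and we determine exactly when this architecture is optimal. With the decoder also allowed to use the previous state, the multi-letter extension of their bound is tight for all sources and action alphabets if and only if the inputs, from any recurrent starting state, determine the current channel up to Blackwell equivalence. One letter suffices if and only if, in addition, all input letters share a stationary distribution. We then study fading that is independent of the input. The source broadcast region of every discrete memoryless broadcast channel is a limit of linear images of point-to-point coordination regions. For binary Markov erasure channels with a suitable fixed number of states, the optimality of separation for a given reward is undecidable, and no finite-letter formula with bounded auxiliary alphabets describes the region.

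**Index Terms**—empirical coordination, Markov channel, source–channel separation, comparison of experiments, broadcast channel.

## I. Introduction

A Markov channel uses its last output as its state, so the noise in one transmission affects the quality of the next. The capacity of such channels, with and without feedback, has a long history [1]–[3].

Empirical coordination [4] asks for more than reliable communication: the source, channel and decoder symbols must have a prescribed joint type. For a discrete memoryless channel (DMC), Cuff and Schieler [5] showed that hybrid codes are needed in general. With a strictly causal encoder, however, it is optimal to describe each source block digitally and send the description during the next block [5]–[7]. Zhao, Le Treust and Oechtering [8] carried this scheme over to Markov channels and obtained single-letter inner and outer bounds. The bounds do not meet, which leaves open whether the architecture is still optimal and whether a single-letter answer exists.

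Memory creates an opportunity that the architecture misses. Suppose that the decoder needs $U_t$ only when the channel is good at time $t$. An encoder without feedback cannot tell which symbols are needed, so a digital description must cover all of them. But a good channel tends to stay good. If $U_t$ is sent uncoded at time $t+1$, the channel itself tends to deliver the right symbols.

In this work, we show that this effect is the only obstacle to separation. Under the ergodicity assumption of [8], separation is optimal for all sources and action alphabets exactly when the encoder can infer the quality of the channel from its own inputs (Theorem 1). The criterion can be checked in polynomial time, and it fails for almost every kernel. We also identify all channels for which the single-letter separation bound is exact. When the criterion fails, the problem can be as hard as broadcasting (Theorem 2). Even for binary erasure channels with Markov fading, it has no finite-letter solution with bounded auxiliary alphabets (Theorem 3).

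Several earlier ideas are close to ours. The cost of not knowing which source symbols matter was studied in [9], and the optimality of uncoded transmission in [10]. Treating fading states as broadcast receivers goes back to Cover [11] and is standard for nonergodic channels [12]. In Theorem 2 the channel is ergodic and one decoder sees all fading blocks, so the converse must control the help that these blocks give each other. Known impossibility results for channels with memory concern the capacity itself [13]–[15]. The reductions in [13], [14] and [16] use a probabilistic automaton driven by the inputs. In Theorem 3 the capacity is elementary and the inputs have no effect on the automaton. We take from [14] the idea of reading a finite-letter formula as a first-order formula over the reals.

Section II gives the model and Section III the results. Section IV develops the tools, and Sections V and VI prove Theorem 1. The remaining proofs are in the appendices.

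## II. System Model

All alphabets are finite, and information is measured in bits unless stated otherwise. We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$ and $A-B-C$ for a Markov chain. The source is i.i.d. with law $P_U$, and the channel is $\mathcal W(y|x,y')$. Put $M_x(y',y)=\mathcal W(y|x,y')$, and $M_w=M_{x_1}\cdots M_{x_i}$ for a word $w=x_1\cdots x_i$.

**Definition 1.** A code of length $n$ consists of maps $X_t=f_t(U^{t-1})$ and $V^n=g(Y^n)$. Let $Q^n$ be the empirical distribution of $(U_t,X_t,Y_{t-1},Y_t,V_t)$, $1\le t\le n$. A distribution $P$ is *achievable* if, for every $\varepsilon>0$ and all large $n$, some code satisfies
$$\mathbb P(\|Q^n-P\|_1\ge\varepsilon)\le\varepsilon$$
for every starting state $y_0$. The set of achievable distributions is denoted by $\mathcal A$.

The set $\mathcal A$ is closed, and it is convex by concatenation of codes. If $P\in\mathcal A$, then $\mathbb EQ^n\to P$ along a sequence of codes, uniformly over the law of a starting state independent of the source.

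We use the following assumption of [8] throughout.

**Assumption A.** For every $P_X$, the matrix $\sum_xP_X(x)M_x$ has a single recurrent class, and this class is aperiodic.

Let $\mathcal R_Y$ be the recurrent class for the uniform input. No input word leads out of $\mathcal R_Y$.

The *averaged law* of a block of length $k$ is the law of $(U,X,Y',Y,V)=(U_T,X_T,Y_{T-1},Y_T,V_T)$, where $T$ is uniform on $\{1,\dots,k\}$ and independent of the block. For inputs chosen without feedback,
$$I(X^k;Y^k|Y_0)=\sum_{t}\big[H(Y_t|Y_0^{t-1})-H(Y_t|X_t,Y_{t-1})\big]\le k\,I(X;Y|Y').\tag{1}$$
Equality holds for i.i.d. inputs and a stationary start.

**Definition 2 (Separation).** A separation scheme of order $k$ is a distribution
$$P_U^{\otimes k}\,P_{X^k}\,P_{W|U^k,X^k}\,\nu_{Y_0}\Big[\prod_{t=1}^k\mathcal W_{Y_t|X_t,Y_{t-1}}\Big]P_{V^k|W,X^k,Y_0^k},\tag{2}$$
where $W$ is finite, $\mathbb E[M_{X^k}]$ has a single recurrent class with stationary law $\nu$, and
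$$I(X^k;Y^k|Y_0)-I(U^k;W|X^k)\ge0.\tag{3}$$
Let $\mathcal A_k$ be the set of averaged laws of these schemes. Let $\mathcal A_{\rm sep}$ be the closed convex hull of $\bigcup_k\mathcal A_k$.

Thus $\mathcal A_1$ is the inner bound of [8], enlarged by letting $V$ depend on $Y'$, which the decoder knows. The set $\mathcal A_{\rm sep}$ also allows inputs with memory and descriptions of whole blocks.

The *standard measure* $\mu[K]$ of a finite channel $K$ is the law of the posterior of a uniform input given the output. By Blackwell's theorem [17], $\mu[K]=\mu[K']$ if and only if each channel is a degraded version of the other. We then call $K$ and $K'$ *equivalent*. Write $\mu_y=\mu[\mathcal W(\cdot|\cdot,y)]$.

**Definition 3.** The channel is *trackable* if $\mu_y=\mu_{\tilde y}$ whenever
$$M_w(y',y)>0\quad\text{and}\quad M_w(y',\tilde y)>0$$
for some $y'\in\mathcal R_Y$ and some input word $w$.

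## III. Main Results

**Theorem 1 (Separation Criterion).** Under Assumption A, $\mathcal A_{\rm sep}\subseteq\mathcal A$. Moreover:

1. $\mathcal A=\mathcal A_{\rm sep}$ for every source and every action alphabet $\mathcal V$ if and only if the channel is trackable. If it is not, uncoded transmission of some uniform source achieves a distribution outside $\mathcal A_{\rm sep}$.
2. $\mathcal A=\mathcal A_1$ for every source and every $\mathcal V$ if and only if the channel is trackable and the matrices $M_x$ have a common stationary distribution. In that case $W$ needs at most $|\mathcal U||\mathcal X||\mathcal Y|^2|\mathcal V|+1$ values.

For a rational kernel, trackability is decided in polynomial time by a reachability search on pairs of states.

**Remark 1.** A strictly positive kernel is trackable exactly when all the channels $\mathcal W(\cdot|\cdot,y')$ are equivalent. If $|\mathcal X|,|\mathcal Y|\ge2$, these channels have different mutual informations under the uniform input for almost every kernel. Separation therefore fails generically.

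On the other side, consider $Y_t=h(Y_{t-1})+X_t+N_t$ on a finite abelian group, with i.i.d. noise of full support. This channel is trackable, and its region is single-letter when $h$ is a bijection. A DMC is also trackable. It need not satisfy part 2, because the target here records $Y_{t-1}$, unlike the target in [5].

We next consider fading. Let $\mathcal N_1,\dots,\mathcal N_K$ be the marginals of a discrete memoryless broadcast channel with input alphabet $\mathcal X$. A broadcast code of length $\ell$ maps $U^\ell$ to $X^\ell$ with no causality constraint, and receiver $s$ maps its outputs $Z_s^\ell$ to $V_s^\ell$. The *source broadcast region* $\mathcal B$ is the closure of the set of tuples
$$\Big(\frac1\ell\sum_{t=1}^\ell P_{U_tV_{s,t}}\Big)_{s=1}^K$$
produced by such codes. It is convex by concatenation, so randomized codes do not enlarge it. The distance between two tuples is the largest $\ell_1$ distance between their components.

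For $\eta,\gamma\in(0,1)$, define a fading state $S_t\in\{0,\dots,K\}$ that evolves independently of the source and the inputs. At each time, with probability $\gamma$, it is redrawn from $(1-\eta,\eta/K,\dots,\eta/K)$. Otherwise it is unchanged. The output is $Y_t=(S_t,Z_t)$, where $Z_t\sim\mathcal N_{S_t}(\cdot|X_t)$ if $S_t\ge1$ and $Z_t=*$ if $S_t=0$. This is a Markov channel satisfying Assumption A. The set
$$\mathcal F_{\eta,\gamma}=\{(P_{UV|S=s})_{s=1}^K:P\in\mathcal A\}$$
is a linear image of its coordination region, since $P(S=s)=\eta/K$ on $\mathcal A$ for $s\ge1$.

**Theorem 2 (Broadcasting).** For every broadcast channel, source and action alphabet:

1. Every point of $\mathcal F_{\eta,\gamma}$ is within $\sqrt{2\eta\ln|\mathcal X|}$ of $\mathcal B$.
2. The tuple of every broadcast code of length $\ell$ is within $4\ell\gamma$ of $\mathcal F_{\eta,\gamma}$.

Consequently, $\mathcal F_{\eta,\gamma}\to\mathcal B$ in Hausdorff distance as $(\eta,\gamma)\to(0,0)$.

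**Corollary 1.** Let $U$ have independent components $U^{(1)},\dots,U^{(K)}$ with entropies $R_1,\dots,R_K$. Then $(R_1,\dots,R_K)$ is in the private-message capacity region of the broadcast channel if and only if the distance from $\mathcal F_{\eta,\gamma}$ to the tuple given by $V_s=U^{(s)}$ tends to zero as $(\eta,\gamma)\to(0,0)$.

A solution of the problem of [8] for these fading channels would thus determine the capacity region of every discrete memoryless broadcast channel. Marton's inner bound for that region is now known not to be tight [18].

Finally, a *Markov erasure channel* is given by a finite chain $S_t$, independent of the source and the inputs, and a map $e$ from its states to $\{0,1\}$. The chain has a single aperiodic recurrent class, with stationary law $\pi$. The input is a bit. The output is $(S_t,X_t)$ if $e(S_t)=1$ and $(S_t,*)$ otherwise, so the capacity is $C=\pi\{e=1\}$.

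For these channels we take a uniform binary source and $\mathcal V=\{0,1,*\}$. A target is *error-free* if $V\in\{U,*\}$ almost surely. Its *recovery probabilities* are $a_s=P(V=U|S=s)$, for recurrent $s$. The two-state case with positive correlation can be solved exactly.

**Proposition 1.** Let $S_t\in\{0,1\}$, $e(s)=s$ and $p_s=\mathbb P(S_{t+1}=1|S_t=s)$, with $0<p_0\le p_1<1$. The recovery probabilities of achievable error-free targets are exactly the nonnegative pairs with
$$a_1\le p_1,\qquad a_0\le C,\qquad Ca_1+(1-C)a_0\le C.$$
Error-free targets in $\mathcal A_{\rm sep}$ have $a_0,a_1\le C$.

Here $C=p_0/(1-p_1+p_0)$, so the gain $p_1/C$ over separation is unbounded.

With more states, the picture changes. Given two states $s_+,s_-$ with $\pi(s_+)=\pi(s_-)>0$, let $r(s)=1+\mathbf 1\{s=s_+\}-\mathbf 1\{s=s_-\}$ and
$$J=\max\Big\{\sum_s\pi(s)r(s)a_s:\ P\in\mathcal A\text{ is error-free}\Big\}.$$
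The same maximum over $\mathcal A_{\rm sep}$ equals $C$, by Lemma 5 in Appendix B.

For fixed alphabets, a *finite-letter formula* is a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, with real constants, in the entries of the kernel and the target. This covers any fixed number of channel uses and of auxiliary variables with bounded alphabets, subject to factorization, stationarity and information constraints. It also covers closures and convex hulls. The bounds may depend on the alphabets, but not on the transition probabilities.

**Theorem 3 (No Finite-Letter Formula).** Consider a uniform binary source and $\mathcal V=\{0,1,*\}$.

1. For Markov erasure channels with a suitable fixed state set and rational transition probabilities, it is undecidable whether $J>C$.
2. There are a state set and a map $e$ for which no finite-letter formula describes $\mathcal A$ for all the corresponding Markov erasure channels.

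Theorem 3 does not exclude descriptions with unbounded auxiliary alphabets or an unbounded number of letters.

## IV. Likelihood Vectors and Standard Measures

Let $c(y',y)=\sum_x\mathcal W(y|x,y')$, and define the *likelihood vector*
$$L_t=\mathcal W(Y_t|\,\cdot\,,Y_{t-1})/c(Y_{t-1},Y_t)\in\Delta(\mathcal X).$$
The converse of [6] builds its auxiliary variable from past source symbols and future outputs. Here future outputs are correlated with the present channel noise. We replace them by their likelihood vectors:
$$W_t=(U^{t-1},L_{t+1}^n).$$

**Lemma 1.** Run a code from a state $Y_0$ independent of the source. Then
$$U_t-W_t-Y_0^n,\qquad\sum_tI(U_t;W_t)=I(X^n;Y^n|Y_0).\tag{4}$$
If $\mu_{Y_i}$ is almost surely a function of $X^i$ for every $i\ge0$, then also
$$(U_t,W_t)-X^t-Y_0^t.\tag{5}$$

*Proof.* The joint law is
$$P(u^n,y_0^n)=P(u^n)P(y_0)\prod_ic(y_{i-1},y_i)\,l_i\big(f_i(u^{i-1})\big).$$
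The factors with $i\le t$ do not involve $u_t^n$. Hence
$$P(u_t|u^{t-1},y_0^n)\propto\sum_{u_{t+1}^n}P(u_t^n)\prod_{i>t}l_i\big(f_i(u^{i-1})\big),$$
which depends on the conditioning only through $W_t$. This proves the Markov chain in (4) and gives $I(U_t;W_t)=I(U_t;Y_0^n|U^{t-1})$. The sum over $t$ is $I(U^n;Y_0^n)=I(X^n;Y^n|Y_0)$.

For (5), the measure $\mu_{y'}$ gives a vector $l$ the mass $\sum c(y',y)/|\mathcal X|$, summed over the outputs $y$ with likelihood vector $l$. Therefore
$$\mathbb P(L_i=l\,|\,U^n,Y_0^{i-1})=|\mathcal X|\,l(X_i)\,\mu_{Y_{i-1}}(l).$$
By hypothesis, the right side is a function of $U^n$ alone. Thus $L_{t+1}^n$ is independent of $Y_0^t$ given $U^n$. Since the law of $Y_0^t$ given $U^n$ depends only on $X^t$, (5) follows. ∎

Let $K_y^j$ be the channel from $X^j$ to $Y^j$ started in state $y$.

**Lemma 2.** Suppose that $K_y^j$ and $K_{\tilde y}^j$ are equivalent for every $j$ whenever $M_x(y',y)M_x(y',\tilde y)>0$ for some $y'\in\mathcal R_Y$ and some letter $x$. Then the channel is trackable.

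*Proof.* For a word $w$ of length $j-1$, restrict $K_y^j$ to the inputs that begin with $w$. The first $j-1$ outputs do not depend on the last input, so the restricted channel has standard measure
$$\mu_{y,w}=\sum_zM_w(y,z)\,\mu_z.$$
Restricting the inputs preserves mutual degradedness. Hence $\mu_{y,w}$ is the same for all $y$ with $M_x(y',y)>0$, and it equals their weighted average $\mu_{y',xw}$.

Along any path $y_0,\dots,y_i$ of positive probability, with $y_0\in\mathcal R_Y$ and inputs $x_1,\dots,x_i$, we obtain
$$\mu_{y_0,x_1\cdots x_i}=\mu_{y_1,x_2\cdots x_i}=\dots=\mu_{y_i}.$$
The left side depends only on $y_0$ and the inputs. ∎

The next lemma constrains separation schemes of all orders at once.

**Lemma 3.** Every $P\in\mathcal A_{\rm sep}$ extends to a joint law with a random vector $\rho\in\Delta(\mathcal U)$ such that
$$\mathbb P(U=u\,|\,\rho,X,Y',Y,V)=\rho(u),\tag{6}$$
$$\mathbb P(Y=y\,|\,\rho,X,Y')=\mathcal W(y|X,Y'),\tag{7}$$
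$$H(U)-\mathbb EH(\rho)\le I(X;Y|Y').\tag{8}$$
Here $H(\rho)$ is the entropy of the probability vector $\rho$.

*Proof.* For a scheme of order $k$, let $\rho$ be the posterior of $U_T$ given $(T,W,X^k,U^{T-1})$. Under (2) we have $U^k-(W,X^k)-(Y_0^k,V^k)$, which gives (6). The channel factor in (2) gives (7). By the chain rule,
$$H(U)-\mathbb EH(\rho)=\tfrac1kI(U^k;W|X^k),$$
so (8) follows from (3) and (1).

Conditions (6) and (7) are families of linear equations between integrals of continuous functions. Under (7), $I(X;Y|Y')$ is continuous and concave in the joint law. The joint laws with source marginal $P_U$ that satisfy (6)–(8) therefore form a convex, weakly compact set. Their marginals on $(U,X,Y',Y,V)$ form a closed convex set containing every $\mathcal A_k$. ∎

## V. Achievability Proof

### A. Block Coding

We use the block-Markov structure of [6]–[8], with channel simulation in place of typicality encoding. The following lemma with $D=X^k$ gives $\mathcal A_{\rm sep}\subseteq\mathcal A$. Its general form is needed for Theorem 3.

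**Lemma 4.** Let $D$ be finite and independent of $U^k$, let $X_t=f_t(D,U^{t-1})$, and draw a finite $W$ from $P_{W|U^k,D}$. Suppose that $\mathbb E[M_{X^k}]$ has a single recurrent class. Draw $Y_0$ independently from its stationary law, send $X^k$, and draw $V^k$ from $P_{V^k|D,W,Y_0^k}$. If
$$I(U^k;W|D)\le I(D;Y^k|Y_0),\tag{9}$$
then the averaged law is achievable.

*Proof.* Call $k$ consecutive times a frame. In the *ideal process*, the triples $(D,U^k,W)$ are i.i.d. across frames, the channel runs from $y_0$, and $V^k$ is drawn as above in each frame. By the ergodic theorem for finite chains, its empirical distribution converges to the averaged law for every $y_0$.

We approximate this process, at first using common randomness. Assume that (9) is strict, and choose $R$ and $\delta>0$ with
$$I(U^k;W|D)<R<I(D;Y^k|Y_0)-2\delta.$$
We use $B$ blocks of $N$ frames.

*Random codebook:* For each block, independently generate $2^{NR}$ words of length $N$, with i.i.d. letters of law $P_D$.

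*Encoding function:* We use the channel simulation theorem [19], [20]. It states that, with common randomness, a DMC acting on an i.i.d. input can be simulated at any rate above its mutual information, with the joint law converging in total variation. Apply it separately to the frames with each value of $D$. The encoder obtains an index of rate $R$ from which a decoder that knows $D^N$ can generate $W^N$. The joint law with the source and $D^N$ is within $o(1)$ of the ideal law as $N\to\infty$.

The index of block $b$ selects the codeword $D^N$ of block $b+1$. Block 1 uses a fixed index. Within each frame, the encoder applies the maps $f_t$. Since each codebook is fresh, the selected word is i.i.d. and independent of the source and of all earlier variables. Thus the sequence of triples $(D,U^k,Y^k)$ has exactly the ideal law. Including the simulated variables $W$ costs $B\cdot o(1)$ in total variation.

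*Decoding function:* Let $q(y^k|d,y_0)$ be the output law in one frame, and let $q(y^k|y_0)$ be its average under $P_D$. In each block after the first, the decoder looks for the unique codeword with
$$\prod_{\text{frames}}\frac{q(y^k|d,y_0)}{q(y^k|y_0)}>2^{N(R+\delta)}.$$
It then generates $W$ and $V^k$ in the frames of the preceding block. Its actions in the very first frame and in the last block are arbitrary.

*Error analysis:* By the ergodic theorem, the transmitted word passes the test with probability tending to one, from every state at the start of the block. For any other word, the product has conditional mean one given the outputs. By Markov's inequality and the union bound, some wrong word passes with probability at most $2^{-N\delta}$.

The excluded frames and any padding change $Q^n$ by at most $2/B+o(1)$. Take $B$ large and then $N$ large. The error probability, summed over the finitely many $y_0$, is small on average over the common randomness. Fixing a suitable realization gives a deterministic code.

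If (9) holds with equality and both sides are positive, erase $W$ independently with a small probability and use that $\mathcal A$ is closed. If both sides vanish, take $D$ from the common randomness and let the decoder draw $W$ from $P_{W|D}$. ∎

### B. Uncoded Transmission

Suppose that $\mathcal A=\mathcal A_{\rm sep}$ for all sources and action alphabets. We show that the channel is trackable, using only targets achieved without coding.

Fix $j\ge1$. Let $U$ be uniform on $\mathcal X^j$ and let $\mathcal V=\mathcal Y^j\cup\{*\}$. When $j$ divides $t$, set
$$X_{t+1}^{t+j}=U_t,\qquad V_t=Y_{t+1}^{t+j}.$$
At other times set $V_t=*$. The first $j$ inputs and the last $j$ actions are arbitrary.

After time $j$ the inputs are i.i.d. uniform. By Assumption A and the ergodic theorem, $Q^n$ converges to the following law $P^j$. The triple $(Y',X,Y)$ is stationary for the uniform input, and $U$ is independent of it. With probability $1/j$, independently of these variables, $V$ is drawn from $K_Y^j(\cdot|U)$. Otherwise $V=*$. The equality case of (1) gives
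$$I(U;X,Y',Y,V)=\tfrac1jI(X^j;Y^j|Y_0)=I(X;Y|Y').\tag{10}$$

If $P^j\in\mathcal A_{\rm sep}$, take $\rho$ from Lemma 3 and put $\bar\rho=\mathbb E[\rho\,|\,X,Y',Y,V]$. Then
$$\mathbb EH(\bar\rho)\overset{(a)}=H(U|X,Y',Y,V)\overset{(b)}=H(U)-I(X;Y|Y')\overset{(c)}\le\mathbb EH(\rho),$$
where (a) follows from (6), (b) from (10), and (c) from (8). Entropy is strictly concave, so $\rho=\bar\rho$ almost surely. Given $(X,Y',Y)=(x,y',y)$, the law of $\rho$ is therefore
$$\big(1-\tfrac1j\big)\delta_{P_U}+\tfrac1j\,\mu[K_y^j].$$

By (7), this law is the same for all $y$ with $M_x(y',y)>0$. Every pair $(x,y')$ with $y'\in\mathcal R_Y$ has positive probability. So if $P^j\in\mathcal A_{\rm sep}$ for all $j$, Lemma 2 shows that the channel is trackable. This proves necessity in part 1 of Theorem 1, together with its last assertion.

For part 2, the equality $\mathcal A=\mathcal A_1$ implies $\mathcal A=\mathcal A_{\rm sep}$, hence trackability. Let $\pi_x$ be the stationary law of $M_x$. Sending $x$ for half of the time and then $\tilde x\ne x$ achieves a law with $P_{Y'|X=x}=\pi_x$ and $P_{Y'|X=\tilde x}=\pi_{\tilde x}$. In $\mathcal A_1$, the variables $X$ and $Y'$ are independent. Hence $\pi_x=\pi_{\tilde x}$. ∎

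## VI. Converse Proof

Let the channel be trackable and let $P\in\mathcal A$. We turn each code for $P$ into a separation scheme with nearly the same averaged law.

Fix a letter $x_\circ$ and a recurrent state $y_\circ$ of $M_{x_\circ}$. By Assumption A, there is an $m$ with
$$M_{x_\circ}^m(y,y_\circ)>0\quad\text{for every }y.\tag{11}$$
Precede a code of length $n$ by $m$ copies of $x_\circ$, sent at times $-m+1,\dots,0$. By (11), the matrix $M_{x_\circ}^m\mathbb E[M_{X^n}]$ has a strictly positive column. It therefore has a single recurrent class, which lies in the closed set $\mathcal R_Y$. Draw $Y_{-m}$ from its stationary law, independently of the source, and run the prefix and the code.

Suppose that $Y_{-m}=y'$ and $X^t=w$, and choose any $y$ with $M_w(y_\circ,y)>0$. By (11), both $y$ and $Y_t$ can be reached from $y'$ by the word $x_\circ^mw$. Trackability gives $\mu_{Y_t}=\mu_y$. Thus $\mu_{Y_t}$ is a function of $X^t$, and both parts of Lemma 1 apply.

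Now keep the inputs and outputs, and draw a fresh i.i.d. source $\tilde U$ independent of them. Independently for $t=1,\dots,n$, draw
$$\tilde W_t\sim P_{W_t|U_t,X^t}(\cdot\,|\,\tilde U_t,X^t),\qquad\tilde V_t\sim P_{V_t|W_t,Y_{t-1},Y_t}(\cdot\,|\,\tilde W_t,Y_{t-1},Y_t),$$
using the conditional laws of the original code. Take constant actions during the prefix. The resulting distribution has the form (2), with $k=m+n$ and $W=\tilde W^n$.

In the original code, $U_t$ is independent of $(X^t,Y_0^t)$. Together with (5), this shows that $(\tilde U_t,\tilde W_t,X^t,Y_{t-1},Y_t)$ has the same law as $(U_t,W_t,X^t,Y_{t-1},Y_t)$. Moreover, $X^t$ is a function of $W_t$ and $V_t$ is a function of $Y^n$, so (4) gives
$$V_t-(W_t,Y_{t-1},Y_t)-(U_t,X^t).$$
The two laws thus still agree when the actions are included.

It remains to verify (3). We have
$$\begin{aligned}
I(\tilde U;\tilde W^n|X^n)&\overset{(a)}=\sum_tI(U_t;W_t|X^t)\overset{(b)}=\sum_tI(U_t;W_t)\\
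&\overset{(c)}=I(X^n;Y^n|Y_0)\overset{(d)}=I(X^n;Y_{-m+1}^n|Y_{-m}),
\end{aligned}$$
where

- (a) holds because the pairs $(\tilde U_t,\tilde W_t)$ are independent given $X^n$, with laws depending only on $X^t$;
- (b) holds because $X^t$ is a function of $W_t$ and is independent of $U_t$;
- (c) is (4);
- (d) follows from the Markov property and the independence of $Y_{-m}^0$ and $X^n$.

We have found a point of $\mathcal A_{m+n}$ within $2m/n$ of $\mathbb EQ^n$. Letting $n\to\infty$ gives $P\in\mathcal A_{\rm sep}$, which completes part 1.

For part 2, assume also that the matrices $M_x$ share a stationary law $\pi$. Its support is both $\mathcal R_Y$ and the recurrent class of $M_{x_\circ}$. By aperiodicity, a single long run of $x_\circ$ can lead from $y_\circ$ to every state of this class. Hence $\mu_y$ is constant on $\mathcal R_Y$.

Start the code from $Y_0\sim\pi$, with no prefix. Lemma 1 applies, and $Y_{t-1}$ has law $\pi$ given $X^t$. By (5), the law of $(Y_{t-1},Y_t)$ given $(U_t,W_t)$ is $\pi(y')\mathcal W(y|X_t,y')$. With $W=(W_T,T)$, the averaged law therefore factorizes as in (2) with $k=1$. By (4) and (1),
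$$I(U;W|X)=\frac1n\sum_tI(U_t;W_t)\le I(X;Y|Y').$$
Thus $\mathbb EQ^n\in\mathcal A_1$.

Finally, the law of $(U,X,Y',Y,V)$ and the entropy $H(U|X,W)$ are averages over the values of $W$. By Carathéodory's theorem, both are preserved using at most $|\mathcal U||\mathcal X||\mathcal Y|^2|\mathcal V|+1$ values. So $\mathcal A_1$ is compact and contains $P$. ∎

## Appendix A: Proof of Theorem 2 and Corollary 1

*Proof of 1).* In this part information is measured in nats. Take a code of length $n$ for $P\in\mathcal A$, and start the fading state from its stationary law.

Condition on the redraw times. They split $\{1,\dots,n\}$ into intervals $I_1,I_2,\dots$, whose states $\sigma_1,\sigma_2,\dots$ are i.i.d. Write $U_{(b)},Y_{(b)},V_{(b)}$ for the symbols in $I_b$, and put
$$G_b=\big((U_{(i)})_{i<b},\,(Y_{(i)})_{i\ne b}\big).$$
The states are independent of the source, and only the inputs at times with $S_t\ne0$ affect the outputs. Hence
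$$\sum_bI(U_{(b)};G_b)\le\sum_bI\big(U_{(b)};Y^n\,\big|\,(U_{(i)})_{i<b}\big)=I(U^n;Y^n)\le n\eta\ln|\mathcal X|.\tag{12}$$

Marton's inequality [21] states that any law $Q$ on $\mathcal U^l$ can be coupled with $P_U^{\otimes l}$ so that the expected number of differing coordinates is at most $\sqrt{l\,\mathrm{KL}(Q\|P_U^{\otimes l})/2}$. Apply it to the law of $U_{(b)}$ given each value of $G_b$. This yields an i.i.d. block $\tilde U_{(b)}$, independent of $G_b$ and coupled to $U_{(b)}$. By Jensen's inequality, the Cauchy–Schwarz inequality and (12), the expected total number of differences is at most
$$\sum_b\sqrt{|I_b|\,I(U_{(b)};G_b)/2}\le n\sqrt{\eta\ln|\mathcal X|/2}.\tag{13}$$

We now build a randomized broadcast code for $I_b$. Its source is $\tilde U_{(b)}$, and $G_b$ is common randomness. The encoder draws $U_{(b)}$ from the coupling and applies the original encoder, using the earlier source symbols stored in $G_b$. Receiver $s$ labels its outputs with the state $s$, takes all other outputs from $G_b$, and applies the original decoder.

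In the original system, the state and noise of $I_b$ are independent of $(U_{(b)},G_b)$. So at receiver $s$, the pair $(U_{(b)},V_{(b)})$ has exactly its original law conditioned on $\sigma_b=s$.

Concatenate these codes, with independent randomness for different $b$, and include the redraw times in the common randomness. Each $S_t$ is independent of the redraw times. By (13), the resulting point of $\mathcal B$ is within $\sqrt{2\eta\ln|\mathcal X|}$ of
$$\Big(\frac1n\sum_tP_{U_tV_t|S_t=s}\Big)_{s=1}^K.$$
This tuple converges to $(P_{UV|S=s})_{s=1}^K$ as $n\to\infty$.

*Proof of 2).* Split time into blocks of length $\ell$. Send the broadcast codeword of source block $b$ during block $b+1$. If the state equals $s\ge1$ throughout block $b+1$, use the decoder of receiver $s$ to produce the actions of block $b$. Otherwise produce fixed actions.

This code is strictly causal. By the ergodic theorem, $Q^n$ converges to the averaged law of a block in the stationary regime, for every starting state. Given $S_t=s$, the probability of a redraw in the block containing $t$ or in the next block is at most $2\ell\gamma$. If there is none, $(U_t,V_t)$ has the same law as at receiver $s$. The distance is therefore at most $4\ell\gamma$.

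For every $\delta>0$, the compact set $\mathcal B$ has a finite $\delta$-net consisting of tuples of codes. Parts 1 and 2 thus give Hausdorff convergence. ∎

*Proof of Corollary 1.* By Theorem 2, it suffices to show that the stated tuple is in $\mathcal B$ exactly when the rates are in the capacity region. If they are, compress a fraction $1-\delta$ of each source component, send the indices with a broadcast channel code, and let $\delta\to0$.

Conversely, suppose that the tuple is in $\mathcal B$. For any $\delta>0$, Fano's inequality applied to each symbol gives a code of some length $\ell$ with
$$I\big((U^{(s)})^\ell;Z_s^\ell\big)\ge\ell(R_s-\delta)\quad\text{for all }s.$$
The blocks $(U^{(s)})^\ell$ are independent. Use them as the letters of $K$ independent random codebooks, combine these letters with the encoder of the code, and let each receiver treat the other messages as noise. This achieves all rates below $R_s-\delta$. ∎

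## Appendix B: Proof of Proposition 1

Consider any Markov erasure channel. Run a code of length $n$ from $S_0\sim\pi$, and write $E_t=e(S_t)$. Define
$$F_t(e_{t+1}^n)=I\big(U_t;(X_i)_{i>t:\,e_i=1}\,\big|\,U^{t-1}\big),\qquad\iota_n(s)=\frac1n\sum_t\mathbb E[F_t(E_{t+1}^n)\,|\,S_t=s].$$
Each $F_t$ is nonnegative and nondecreasing in every coordinate.

**Lemma 5.**

1. We have $\sum_s\pi(s)\iota_n(s)\le C$. Along codes achieving an error-free target, $\liminf_n\iota_n(s)\ge a_s$ for every recurrent $s$.
2. Error-free targets in $\mathcal A_{\rm sep}$ have $a_s\le C$ for all recurrent $s$, and one of them has $a_s=C$ for all such $s$.

*Proof.* The states are independent of the source, and $X^t$ is a function of $U^{t-1}$. Hence
$$\mathbb E[F_t(E_{t+1}^n)|S_t=s]=I(U_t;Y^n|U^{t-1},S_t=s)\ge I(U_t;V_t|S_t=s).$$
Summing the equality gives $\sum_s\pi(s)\iota_n(s)=I(U^n;Y^n)/n\le C$. By convexity of mutual information in the channel, $\iota_n(s)$ is at least $I(U;V|S=s)$ computed under $\mathbb EQ^n$. An error-free target has $H(U|V,S=s)\le1-a_s$, and so $I(U;V|S=s)\ge a_s$. This proves part 1.

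In a separation scheme, put $G=(T,W,X^k,U^{T-1})$. Then $U-G-(S,V)$, and $S$ is independent of $(U,G)$. Therefore
$$I(U;V|S=s)\le I(U;G)=\tfrac1kI(U^k;W|X^k)\le\tfrac1kI(X^k;Y^k|Y_0)\le C.$$
The marginal of $(U,S)$ is fixed, so this bound survives convex combinations and limits. It gives $a_s\le C$. For equality, take $k=1$, a uniform input, and $V=W$, where $W=U$ with probability $C$ and $W=*$ otherwise. ∎

In the setting of Proposition 1, let
$$b_s=\frac1n\sum_{t<n}\mathbb E[F_t(E_{t+1}^n)\,|\,S_{t+1}=s].$$
Since $p_0\le p_1$, the chains started from 0 and from 1 can be coupled so that the first never exceeds the second. Thus $0\le b_0\le b_1$. The Markov property gives $\iota_n(s)=p_sb_1+(1-p_s)b_0$, and Lemma 5 gives $Cb_1+(1-C)b_0\le C$.

So $(b_1,b_0)$ lies in the triangle with vertices $(0,0)$, $(1,0)$ and $(C,C)$. It follows that $(a_1,a_0)$ is dominated by a point of the triangle with vertices $(0,0)$, $(p_1,p_0)$ and $(C,C)$. Since $p_0\le C\le p_1$ and $Cp_1+(1-C)p_0=C$, this gives the stated inequalities.

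The point $(p_1,p_0)$ is achieved by $X_{t+1}=U_t$, and $(C,C)$ by separation. The remaining vertices $(p_1,0)$, $(0,C)$ and $(0,0)$ are achieved by letting the decoder output $*$ in one or both states. Convexity of $\mathcal A$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

A probabilistic automaton over $\{0,1\}$ has a starting state, one stochastic matrix for each letter, and an acceptance probability $\beta_i\in[0,1]$ for each state $i$. Let $\phi(w)$ be the probability that it accepts the word $w$. We build a Markov erasure channel that runs in independent cycles, each with three stages.

1. One erased slot, in state $s_+$ or $s_-$ with equal probabilities. The automaton is reset.
2. Symbols are drawn uniformly from $\{0,1,\#\}$ until the first $\#$. Each symbol occupies three slots, with reception pattern $100$, $010$ or $001$, respectively. The letters 0 and 1 are fed to the automaton.
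3. One final slot. If the cycle began in $s_+$, it is received with probability $\beta_i$, where $i$ is the current automaton state. If the cycle began in $s_-$, it is received with probability $1/2$.

The fading state records the stage, the sign, the automaton state, the current symbol, the position in its triple, and whether the slot is received. The state set and the map $e$ depend only on the size of the automaton. Every state leads to $s_+$, and returns to $s_+$ can take 5 or 8 steps. So there is a single aperiodic recurrent class. Also $\pi(s_+)=\pi(s_-)>0$ and $0<C<1$.

**Lemma 6.** For this channel, $J>C$ if and only if $\phi(w)>1/2$ for some word $w$.

*Proof.* Suppose that $\phi\le1/2$ everywhere. Couple the reception patterns following $s_+$ and $s_-$ by using the same word in the current cycle and the same later cycles. The final slot of the current cycle can be coupled so that it is received after $s_-$ whenever it is received after $s_+$. Since each $F_t$ is nondecreasing, every code has $\iota_n(s_+)\le\iota_n(s_-)$. Hence
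$$\sum_s\pi(s)r(s)\iota_n(s)\le\sum_s\pi(s)\iota_n(s)\le C.$$
As $r\ge0$, Lemma 5 gives $J\le C$.

Now suppose that $\phi(w)>1/2$ for a word $w$ of length $m$. Lay out the reception pattern of $w\#$ on slots $2,\dots,3m+4$. Let $\Lambda$ consist of the slots where this pattern is 0, together with slot $3m+5$. Let $\Gamma$ be the event that some slot of $\Lambda$ is received.

Consider a cycle that starts at slot 1. If its word is not $w$, the first symbol that differs from $w\#$ produces a received slot in $\Lambda$. If its word is $w$, then $\Gamma$ occurs exactly when the final slot is received. Therefore
$$\kappa:=\mathbb P(\Gamma|S_1=s_+)-\mathbb P(\Gamma|S_1=s_-)=3^{-(m+1)}\big(\phi(w)-\tfrac12\big)>0.$$

Apply Lemma 4 with $k\ge3m+5$. Let $D=(D_1,\dots,D_k)$ consist of independent uniform bits, and send
$$X_t=D_t\oplus U_1\quad(t\in\Lambda),\qquad X_t=D_t\quad(t\notin\Lambda).$$
Since $1\notin\Lambda$, this is strictly causal. The inputs are i.i.d. uniform, so the recurrence hypothesis holds. Given the states, the received bits have average entropy $kC$. Given $D$ as well, they have average entropy $\mathbb P(\Gamma)$. Thus
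$$I(D;Y^k|Y_0)=kC-\mathbb P(\Gamma).$$

Choose $k$ so large that $\lambda=(kC-\mathbb P(\Gamma))/(k-1)$ lies in $[0,1]$. Let $W=U_2^k$ with probability $\lambda$, independently of everything else, and let $W=(*,\dots,*)$ otherwise. Then (9) holds with equality.

The decoder sets $V_2^k=W$. On $\Gamma$, it recovers $U_1$ from $D$ and a received bit, and sets $V_1=U_1$. Otherwise it sets $V_1=*$. The target is error-free. Since $\mathbb E\,r(S)=1$, its reward is
$$\frac1k\Big(\mathbb E[r(S_1)\mathbf 1_\Gamma]+\lambda(k-1)\Big)=C+\frac{\pi(s_+)\kappa}{k}>C.\qquad∎$$

*Proof of 1).* We use a theorem of Hirvensalo, in the form given in [22, Theorem 6]. For automata with two rational $20\times20$ stochastic matrices, a starting state and a different, single accepting state, it is undecidable whether some word is accepted with probability above $1/20$.

Set $\beta_i=39/40$ at the accepting state and $\beta_i=19/40$ elsewhere. This moves the threshold to $1/2$. Lemma 6 then reduces that question to whether $J>C$.

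*Proof of 2).* Take an automaton with states $0,1,2,3$, started in 0. On either letter it moves from $i$ to $\min(i+1,3)$ with probability $1/2$, and otherwise stays. After $m$ letters it is in state $i\le2$ with probability $\binom mi2^{-m}$. For $\theta\in(0,1)$, let $\beta_i=\frac12+\frac{c_i}4$, where
$$(c_0,c_1,c_2,c_3)=\Big(\frac{\theta^2}{16}-1,\ 2\theta-\theta^2,\ -2\theta^2,\ 0\Big).$$
Every word $w$ of length $m$ then has
$$\phi(w)-\frac12=2^{-m-2}\Big(\frac{\theta^2}{16}-(m\theta-1)^2\Big).$$
By Lemma 6, $J>C$ exactly when $1/\theta$ is at distance less than $1/4$ from an integer. This set of parameters has infinitely many connected components.

The kernel is polynomial in $\theta$. The condition $J>C$ says that some error-free $P\in\mathcal A$ satisfies
$$\mathbb E_P[r(S)\mathbf 1\{V=U\}]>P(e(S)=1).$$
A finite-letter formula for $\mathcal A$ would therefore make this set of parameters definable in $(\mathbb R,+,\cdot,<,\exp)$. By Wilkie's theorem [23], every definable subset of $\mathbb R$ in this structure is a finite union of points and intervals, a contradiction. ∎
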